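# Optimal Scaling Laws for In-Context Regression with Multi-Head Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the in-context regression scaling law of Bordelon, Letey and Pehlevan can be improved by choosing the weights of a deep linear attention network freely. The data are Gaussian, noiseless and high dimensional. Their covariances are randomly rotated and follow exact power laws with capacity exponent $\nu>1$ and source exponent $\beta$. Width $N$ is the rank of the input projection, while the number of heads and the residual stream dimension are free. For $\beta<1$, the least loss at depth $L$ and context length $P$ is, up to constant factors,

$$N^{-\nu\beta}+3^{-(\nu+2)\beta L}+P^{-\nu\beta}.$$

The depth term is sharp for every $\beta$ once $N$ and $P$ exceed a fixed power of $3^L$. The law is attained by a network of size polynomial in $N$ that computes coefficients of the characteristic polynomial of the sample covariance. Fixed polynomial filters, which include preset gradient descent and Newton–Schulz schedules, are provably slower. On long contexts of length polynomial in $3^L$, their loss is at least $9^{-(\beta+o(1))L}$. The results concern the best weights, not training.

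## 1 Introduction

Bordelon, Letey and Pehlevan (2025), henceforth BLP, introduced a solvable model in which width and depth limit in-context learning (ICL) in different ways. The covariance is rotated afresh in each context, so the weights cannot store a preconditioner. For a reduced attention model that runs gradient descent, they derive the fully trained loss $N^{-\nu\beta}+L^{-\beta}+P^{-\nu\beta}$ and the optimal shape $L\propto N^\nu$. That law describes one algorithm, and linear attention can express many others.

> **Q1: What is the best scaling law of the architecture?** How small can the loss be at a given width, depth and context length, over all weights?

A depth $L$ network has degree at most $n=(3^L-1)/2$ in the second moments of its context. Two classical rates are therefore candidates. Chebyshev-type acceleration gives $n^{-2\beta}$. Conjugate gradient (CG) gives $n^{-(\nu+2)\beta}$, by placing roots very precisely on the leading eigenvalues.

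In ICL the relevant eigenvalues are those of a sample covariance, and they move from context to context. CG follows them by dividing by data-dependent quantities, which a polynomial cannot do.

> **Q2: Does the CG rate survive sampling noise?** Can a polynomial of degree $O(n)$ cancel $n$ random eigenvalues, with no more features or examples than the target loss already requires?

### 1.1 Contributions

In the Gaussian power law model of Section 2:

1. We prove a lower bound for all weights, head counts, stream dimensions and positional masks on the context.
2. We show that sampling noise restricts fixed polynomial filters to the Chebyshev exponent on long, polynomially bounded contexts. This holds even when the population spectrum is known.
3. We construct a polynomial estimator that attains the CG rate. For $\beta<1$ it uses the optimal order of features and examples. This is the main technical result.
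4. For $\beta<1$, this gives the optimal joint law with no logarithmic gap, and the optimal shape $L=\frac{\nu}{\nu+2}\log_3N+O(1)$.

### 1.2 Related Works

**Depth in Linear Attention.** GD++ and Newton–Schulz constructions solve least squares in depth logarithmic in the condition number (von Oswald et al., 2023; Fu et al., 2023; Vladymyrov et al., 2024). Gatmiry et al. (2024) prove a worst-case logarithmic lower bound using polynomial degree. Geometric decay in depth is thus expected. Our question is its exact base and its cost in features and examples. Building products from heads at the depth dictated by their degree also appears in arXiv:2612.06913, and we claim no novelty for that principle. Peng et al. (2026) find power laws in depth for rotated data when the covariate stream is frozen.

**Optimization Under Power Law Spectra.** Velikanov and Yarotsky (2022), extending work of Nemirovskiy and Polyak and of Hanke, show that the exponents $2\beta$ for preset schedules and $(\nu+2)\beta$ for CG are tight. Their lower bounds use specially constructed operators. We borrow the standard deflation of leading eigenvalues from this literature. Those results count matrix-vector products and allow divisions, so they do not give a low-degree estimator from samples.

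**Determinantal Estimators.** Dereziński and Mahoney (2019) remove inversion bias using the expected determinant and adjugate of a sum of independent rank-one matrices. Kong and Valiant (2018) use unbiased polynomial statistics to estimate regression functionals. We draw on both ideas, along with the decomposition of Hoeffding (1948) and a product of kernels in the style of Ingham (1934).

## 2 Data and Architecture

### 2.1 Randomly Rotated and Structured Covariances

Fix $\nu>1$ and $\beta>0$. For $j\le D$ put

$$\lambda_j=j^{-\nu},\qquad a_j=\lambda_j\omega_j=j^{-\nu\beta-1},\qquad \Lambda=\operatorname{diag}(\lambda_j).$$

Each context independently draws a Haar orthogonal matrix $O$, a whitened task $b\sim\mathcal N(0,\operatorname{diag}(a_j))$, and standard Gaussian vectors $g_1,\dots,g_P,g_\star$. The data are

$$x_\mu=O\Lambda^{1/2}g_\mu,\qquad y_\mu=b\cdot g_\mu.$$

As in Section 4 of BLP, a width $N$ model sees $Ax_\mu$, where $A\in\mathbb R^{N\times D}$ is fixed and has orthonormal rows.

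### 2.2 Deep Linear Attention

The initial states $h^0_\mu$ are a common linear image of $(Ax_\mu,y_\mu)$, with the query label set to zero. For context tokens and the query alike,

$$h^{\ell+1}_\mu=h^\ell_\mu+\frac1P\sum_{\text{heads}}\ \sum_{\mu'=1}^P m_{\mu\mu'}\,(\mathsf Kh^\ell_{\mu'}\cdot \mathsf Qh^\ell_\mu)\,\mathsf Vh^\ell_{\mu'},\qquad f=w_o\cdot h^L_\star .$$

Every head in every layer has its own matrices $\mathsf K,\mathsf Q,\mathsf V$ and deterministic mask $m$. This class contains all the linear attention models of BLP.

The loss is $\mathcal L=\mathbb E(f-y_\star)^2$. Let $\mathcal L_\star(N,L,P)$ be its infimum over the class, and define

$$k=\min\{N,\ P,\ 3^{(1+2/\nu)L}\}.$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\nu,\beta$ unless stated otherwise.

## 3 Limits on the Depth Scaling

> **Result 1: A Lower Bound for All Weights.** If $D\ge Ck$, then
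> $$\mathcal L_\star(N,L,P)\gtrsim k^{-\nu\beta}\asymp N^{-\nu\beta}+3^{-(\nu+2)\beta L}+P^{-\nu\beta}.$$

The proof (Appendix A) averages a network over rotations and samples, which places it in a population Krylov space.

At infinite width and context length, a fixed polynomial in the covariance attains the depth term (Appendix C.2). Sampling noise destroys this solution. Write $\hat\Sigma=\frac1P\sum_\mu x_\mu x_\mu^\top$. A *fixed filter of degree $n$* is a predictor

$$f=x_\star^\top p(\hat\Sigma)\,\frac1P\sum_\mu y_\mu x_\mu,$$

where $p$ is a deterministic polynomial with $\deg p<n$. Its coefficients may depend on all model parameters. Examples are BLP's reduced model with scalar step sizes, momentum methods, GD++ and Newton–Schulz, all with preset scalar coefficients.

> **Result 2: Fixed Filters Lose the Capacity Exponent.** Fix $\eta>0$, and let constants depend on it. Put $j_0=\lceil (n\log P)^{(2+\eta)/\nu}\log P\rceil$. If $N=D\ge j_0$, $P\ge3$ and $P\ge CD\log^2P$, then every fixed filter of degree $n$ satisfies
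> $$\mathcal L\gtrsim n^{-(2+\eta)\beta}(\log P)^{-C}.$$

The proof is in Appendix B. For example, take $n=(3^L-1)/2$, let $D$ be a large fixed power of $3^L$, and let $P=D^2$. Every fixed filter then has loss at least $9^{-(\beta+o(1))L}$.

## 4 The Optimal Scaling Law

### 4.1 Determinants Follow the Sample Eigenvalues

We replace matrix powers by the Faddeev–LeVerrier sequence. For a square matrix $X$, set $\chi_0=1$, $B_0=I$, and

$$\chi_j(X)=-\tfrac1j\operatorname{Tr}\big(XB_{j-1}(X)\big),\qquad B_j(X)=XB_{j-1}(X)+\chi_j(X)I. \tag{1}$$

These are the coefficients in the classical expansions

$$\det(I-X/z)=\sum_j\chi_jz^{-j},\qquad \det(I-X/z)\,(z-X)^{-1}=\sum_jB_jz^{-j-1}.$$

Let $r$ be a polynomial of degree $d$ with $r(0)=1$ that vanishes at $\lambda_1,\dots,\lambda_n$. For a $D\times D$ matrix $M$, integrate over a large circle to define

$$R(M)=\frac1{2\pi i}\oint r(z)\frac{\operatorname{adj}(z-M)}{\det(z-\Lambda)}\,dz,\qquad \delta(M)=\frac1{2\pi i}\oint\frac{r(z)}z\frac{\det(z-M)}{\det(z-\Lambda)}\,dz. \tag{2}$$

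Then $R(\Lambda)=r(\Lambda)$ and $\delta(\Lambda)=1$.

Compared with Cauchy's formula for $r(M)$, the integrand of $R$ has the extra factor $\det(z-M)/\det(z-\Lambda)$. This factor exchanges the population roots for the sample roots. It tends to one at infinity, so $R$ still has degree at most $d$ in $M$. Appendix C turns this observation into an estimator.

Define

$$\Phi_q(k)=\sum_{j\ge1}j^{-\nu\beta-1}\min\{1,(j/k)^{q\nu}\}.$$

This has order $k^{-\nu\min(\beta,q)}$, with an extra factor $\log(2k)$ when $\beta=q$.

> **Result 3: The CG Rate at Finite Width and Context Length.** For all $\beta>0$, $N\le D$ and $L,P\ge1$, there is a depth $L$ network with
> $$\mathcal L\lesssim\mathcal E(k):=k^{-\nu\beta}+\frac kN\Phi_1(k)+\frac kP\Phi_2(k).$$
> All its masks equal one. Its stream dimension and number of heads are polynomial in $N$.

### 4.2 Optimal Shapes

Results 1 and 3 combine to give the main statement.

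> **Result 4: The Optimal Scaling Law.** Suppose $D\ge Ck$. If $\beta<1$, then
> $$\mathcal L_\star(N,L,P)\asymp N^{-\nu\beta}+3^{-(\nu+2)\beta L}+P^{-\nu\beta}.$$
> For arbitrary $\beta>0$, the same holds whenever $N\gtrsim k^{1+\nu\beta}\Phi_1(k)$ and $P\gtrsim k^{1+\nu\beta}\Phi_2(k)$. In particular, it holds when $N,P\ge3^{CL}$.

The range $\beta<1$ includes isotropic task vectors, for which $\beta=1-1/\nu$. In this range, with $D$ large enough, the smallest resources that reach a small loss $\varepsilon$ are

$$N\asymp P\asymp\varepsilon^{-1/(\nu\beta)},\qquad L=\frac{\log_3(1/\varepsilon)}{(\nu+2)\beta}+O(1)=\frac{\nu}{\nu+2}\log_3N+O(1).$$

Some restriction on $\beta$ is necessary. If $D\ge2N+2$, every network has loss $\gtrsim N^{-\nu}$ (Appendix A.1). For $\beta>1$, therefore, no weights achieve the width term $N^{-\nu\beta}$. This saturation is familiar from random feature models (Paquette et al., 2024).

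## 5 Discussion

**Conclusion.** While depth is the bottleneck, the optimal loss decays geometrically with base $3^{(\nu+2)\beta}$. Unlike BLP's depth law, this rate depends on the capacity exponent. In the regime of Result 2, reaching it requires filter coefficients that adapt to the context. Determinants provide that adaptation at no cost in the order of the degree.

**Limitations and Future Directions.** The lower bound applies to single-head networks with a stream of dimension $O(N)$, but we do not show that it is attained there. Our shape accordingly refers to input width rather than total compute. The construction uses exact arithmetic and knowledge of the population spectrum, and we make no claim that training finds it. The full joint law for $\beta\ge1$ remains open.

# Appendix

Throughout, $W=\frac1P\sum_\mu g_\mu g_\mu^\top$. For odd $m$, define $\Delta_m$ by

$$\Delta_m(\sin\vartheta)=\frac{\sin m\vartheta}{m\sin\vartheta}.$$

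It is an even polynomial of degree $m-1$ with $\Delta_m(0)=1$. For complex $\vartheta$,

$$|\Delta_m(\sin\vartheta)|\le e^{m|\operatorname{Im}\vartheta|}\min\{1,\ 1/(m|\sin\vartheta|)\}. \tag{3}$$

## A Lower Bound for All Weights

Each layer at most triples the degree, and no token attends to the query. Hence $f=\hat\theta\cdot x_\star$, where $\hat\theta\in\operatorname{range}A^\top$ is a polynomial of degree at most $3^L-1$ in the context. With $\hat b=\Lambda^{1/2}O^\top\hat\theta$, we have $\mathcal L=\mathbb E|b-\hat b|^2$.

### A.1 Width and Context Bottlenecks

A subspace of dimension $m$ that is independent of $b$ has mean squared distance at least $\sum_{j>m}a_j$ from $b$. This sum is $\gtrsim m^{-\nu\beta}$ if $D\ge2m$.

The vector $\hat b$ lies in such a subspace with $m=N$. The posterior mean of $b$ given $O$ and the context lies in the span of the vectors $\operatorname{diag}(a_j)g_\mu$, which is such a subspace with $m\le P$. This proves Result 1 when $k=N$ or $k=P$.

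For the saturation claim, note that the row space of $AO$ has the law of that of a Gaussian matrix with columns $G_j\in\mathbb R^N$. Keeping only the contribution of $b_1$ gives

$$\mathcal L\ge\mathbb E\min_w\big[(1-w\cdot G_1)^2+w^\top Hw\big]=\mathbb E\frac1{1+G_1^\top H^{-1}G_1},\qquad H=\sum_{j\ge2}\lambda_jG_jG_j^\top.$$

We have $H\succeq\lambda_{2N+2}\sum_{j=2}^{2N+2}G_jG_j^\top$. The inverse of the last sum has mean $I/N$. Jensen's inequality gives $\mathcal L\ge1/(1+(2N+2)^\nu)$.

### A.2 Reduction to a Krylov Space

Put $n=(3^L-1)/2$. Given $O$ and $b$, the context tokens are independent centered Gaussian vectors. By Wick's formula,

$$\mathbb E[\hat\theta\mid O,b]=\Theta(O\Lambda O^\top,\ O\Lambda^{1/2}b,\ |b|^2)$$

for a polynomial map $\Theta$ of degree at most $n$.

The averaged map $\mathbb E_O\,O^\top\Theta(O\Sigma O^\top,Ov,t)$ is orthogonally equivariant. By the first fundamental theorem for $O(D)$ (Weyl, 1939), equivariant polynomial maps are spanned by contractions of indices. So this map equals $\sum_{i<n}c_i\Sigma^iv$, with scalar invariants $c_i$ of $(\Sigma,v,t)$.

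It follows that $\mathbb E[\hat b\mid b]\in\operatorname{span}\{\Lambda b,\dots,\Lambda^nb\}$. By Jensen's inequality,

$$\mathcal L\ge\mathbb E\min_{\deg r\le n,\ r(0)=1}\ \sum_jb_j^2\,r(\lambda_j)^2. \tag{4}$$

### A.3 The Krylov Error

Let $K$ be a large constant. Put $u_j=(Kn/j)^{\nu/2}$ and $g(u)=r((Kn)^{-\nu}u^2)$, so that $g(u_j)=r(\lambda_j)$. Consider the even polynomial

$$F(u)=p(u)(1-u^2)^{60n},\qquad p=g\,\Delta_{2n+1}^2,\qquad \deg p\le6n.$$

Chebyshev's growth bound gives $\max_{[-1,1]}|p|\le8^{6n}\max_{[-1/4,1/4]}|p|$. Since $8^6(3/4)^{60}<(15/16)^{60}$, the maximum $F_0$ of $|F|$ on $[-1,1]$ is attained at some $u_0\in[0,1/2]$. Also $F_0\ge F(0)=1$. Bernstein's inequality gives $|F'|\le200nF_0$ on $[0,3/4]$.

Define cells $I_i=[\frac{i}{800n},\frac{i+1}{800n}]$ for $1\le i\le400n+1$. One of them lies within $1/(400n)$ of $u_0$. On that cell $|F|\ge1/2$, so $|g|\ge ci^2$ by (3). Therefore, for every admissible $r$,

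$$\sum_jb_j^2r(\lambda_j)^2\ge c\min_i i^4Y_i,\qquad Y_i=\sum_{j:\,u_j\in I_i}b_j^2. \tag{5}$$

The indices in $Y_i$ are the integers in $[j_{i+1},j_i]$, where $j_i=Kn(800n/i)^{2/\nu}$. They are all at most $D$ when $D\ge Cn^{1+2/\nu}$. This interval has length at least $c_\nu j_i/i$, which exceeds $2$ for large $K$. Hence

$$\mathbb EY_i\gtrsim j_i^{-\nu\beta}/i\gtrsim n^{-(\nu+2)\beta}/i.$$

A nonnegative combination $Y$ of independent squared Gaussians with $\mathbb EY=1$ has $\mathbb Ee^{-tY}\le(1+2t)^{-1/2}$. Taking $t=1/(2\epsilon)$ gives $\Pr(Y\le\epsilon)\le\sqrt{e\epsilon}$. Thus

$$\Pr\big(\min_ii^4Y_i\le\epsilon n^{-(\nu+2)\beta}\big)\le C\sqrt\epsilon\sum_ii^{-3/2}\le\tfrac12$$

for a small constant $\epsilon$. With (4) and (5), this proves the remaining case of Result 1. ∎

## B Fixed Filters

Put $\ell=\log P$, $\gamma=1/(2+\eta)$ and $\epsilon=c_0/\ell$, where $c_0$ is a small constant. Let $r(z)=1-zp(z)$. Work in the population eigenbasis, where $\hat\Sigma=\Lambda^{1/2}W\Lambda^{1/2}$ has ordered eigenpairs $(\hat\lambda_j,v_j)$.

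**Reduction to the Sample Spectrum.** The standard Wishart bound $\mathbb E\|W-I\|\le C\sqrt{D/P}$ shows that the event $e^{-\epsilon}I\preceq W\preceq e^\epsilon I$ has probability at least $1/2$. Write $\mathbb E'$ for expectation conditioned on this event. On it,

$$|\log(\hat\lambda_j/\lambda_j)|\le\epsilon,\qquad v_j^\top\Lambda^{\pm1}v_j\le e^\epsilon\hat\lambda_j^{\pm1}.$$

The task covariance is $\Omega=\Lambda^{\beta-1+1/\nu}$, a nonpositive power of either $\Lambda$ or $\Lambda^{-1}$. Jensen's inequality therefore gives $v_j^\top\Omega v_j\gtrsim\omega_j$. Since $\Lambda\succeq e^{-\epsilon}\hat\Sigma$ on the event,

$$\mathcal L=\mathbb E\operatorname{Tr}\big[\Lambda\, r(\hat\Sigma)\,\Omega\, r(\hat\Sigma)\big]\gtrsim\mathbb E'\sum_ja_jr(\hat\lambda_j)^2.$$

Draw an independent $t\in(0,j_0]$ with $\Pr(t\le s)=(s/j_0)^{\gamma\nu}$, and set $X=\hat\lambda_{\lceil t\rceil}$. For $j\le j_0$ we have $\Pr(\lceil t\rceil=j)\le C/j\le Cj_0^{\nu\beta}a_j$. Factoring $r$ and using Jensen's inequality again,

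$$\mathcal L\gtrsim j_0^{-\nu\beta}\,\mathbb E'r(X)^2\ge j_0^{-\nu\beta}\exp\Big(2\sum_{r(z)=0}\mathbb E'\log\big|1-X/|z|\big|\Big).$$

There are at most $n$ roots, counted with multiplicity. It suffices to prove

$$\mathbb E'\log|1-X/z|\ge-C/n\qquad\text{for every }z>0. \tag{6}$$

**A Logarithmic Potential Bound.** If $z\le\lambda_{j_0}/4$, the integrand in (6) is nonnegative. Otherwise set

$$y=\log(t^{-\nu}/z)\le\nu\log(j_0/t)+\log4,\qquad \phi(y)=\log|1-e^y|.$$

We use two facts.

- The variable $P\operatorname{Tr}W\sim\chi^2_{PD}$ is independent of $W/\operatorname{Tr}W$. So each $\log\hat\lambda_j$ has density at most $C\sqrt{PD}$. Since $\phi(y)\ge-1-\log_+(1/|y|)$, we get $\mathbb E'[\log|1-X/z|\mid t]\ge-C_1\ell$ for every $t$.
- If $t\ge\nu/\epsilon$, then $|\log(X/z)-y|\le2\epsilon$.

On each half-line, $\phi$ increases with $|y|$. For $t\ge\nu/\epsilon$, the conditional expectation is therefore at least

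$$\psi(y)=\begin{cases}\phi(y-2\epsilon\operatorname{sgn}y),&|y|>2\epsilon,\\-C_1\ell,&|y|\le2\epsilon.\end{cases}$$

The Mellin integral $\int_{\mathbb R}\phi(y)e^{-\gamma y}dy=\frac\pi\gamma\cot\pi\gamma$ is positive because $\gamma<1/2$. Replacing $\phi$ by $\psi$ changes it by $O(c_0)$, so it stays positive.

The function $\psi$ changes sign once, from negative to positive. Hence its integral against $e^{-\gamma y}$ is nonnegative on every half-line $[y_0,\infty)$. The variable $y$ has density proportional to $e^{-\gamma y}$ on such a half-line, so $\mathbb E\psi(y)\ge0$.

The exceptional event $t<\nu/\epsilon$ has probability at most $C(\ell/j_0)^{\gamma\nu}$. Given that event, $\psi(y)\le y_+$ has mean at most $C\ell$, while the true integrand has mean at least $-C_1\ell$. The left side of (6) is thus at least $-C\ell(\ell/j_0)^{\gamma\nu}\ge-C/n$. This proves Result 2. ∎

## C The Determinantal Estimator

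### C.1 Gaussian Features

Let $G$ be an independent standard Gaussian $N\times D$ matrix, and put $T=(GG^\top/N)^{1/2}$. By polar decomposition, $TAO$ has independent $\mathcal N(0,1/N)$ entries.

We embed the features $u_\mu=TAx_\mu=Fg_\mu$, where $F=TAO\Lambda^{1/2}$, and bound the loss averaged over $T$. Some fixed $T$ then does at least as well.

The matrix $U=(TAO)^\top(TAO)$ is a normalized Wishart matrix with $N$ samples, independent of $W$ and $b$. Put

$$\hat C=\frac1P\sum_\mu u_\mu u_\mu^\top,\qquad \hat m=\frac1P\sum_\mu y_\mu u_\mu,\qquad M=\Lambda^{1/2}U\Lambda^{1/2}W.$$

The prediction $w\cdot u_\star$ has loss $\mathbb E|b-F^\top w|^2$. Since $\hat C=FWF^\top$, $\hat m=FWb$ and $M=F^\top FW$,

$$\chi_j(\hat C)=\chi_j(M),\qquad F^\top B_{j-1}(\hat C)\hat m=MB_{j-1}(M)b. \tag{7}$$

### C.2 The Population Filter

Fix an integer $n\ge1$. Put

$$\kappa=n^{1+2/\nu},\qquad \xi_j=(\kappa/j)^{\nu/2},\qquad \gamma=1-\frac1{2\nu}.$$

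Note that $\xi_n=n$. Define the region

$$\mathcal D=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|\le1.2n,\ \ |\operatorname{Im}\zeta|\le(1+|\operatorname{Re}\zeta|)^\gamma\}.$$

**Lemma 1.** There is an even real polynomial $\rho$ of degree at most $Cn$ such that $\rho(0)=1$ and $|\rho(\zeta)|\le C_q(1+|\zeta|)^{-q}$ on $\mathcal D$ for every $q$.

*Proof.* Fix $\gamma'\in(\gamma,1)$. For $1\le i\le n^{\gamma'}$, let $m_i$ be the least odd integer that is at least $ni^{-1/\gamma'}$. Then $\sum m_i\le Cn$. Set $\rho(\zeta)=\prod_i\Delta_{m_i}(\zeta/4n)$.

On $\mathcal D$ we have $|\zeta|\le2.6n$, so we can write $\zeta=4n\sin\vartheta$ with $|\operatorname{Im}\vartheta|\le C|\operatorname{Im}\zeta|/n$. For each $i\le(|\zeta|/4e)^{\gamma'}$, the minimum in (3) is at most $1/e$. Therefore

$$|\rho(\zeta)|\le\exp\big(C(1+|\zeta|)^\gamma-\lfloor(|\zeta|/4e)^{\gamma'}\rfloor\big),$$

which decays faster than every power. ∎

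We use the polynomial

$$r(z)=\rho(\kappa^{\nu/2}\sqrt z)\prod_{j\le n}(1-z/\lambda_j),\qquad d=\deg r\le Cn.$$

It vanishes at $\lambda_j$ for $j\le n$, and $|r(\lambda_j)|\le|\rho(\xi_j)|$ for $j>n$. Lemma 1 gives

$$\sum_ja_jr(\lambda_j)^2\lesssim\kappa^{-\nu\beta}. \tag{8}$$

### C.3 One Stage of the Estimator

Let $q_j$ be the coefficient of $z^j$ in the Laurent expansion of $r(z)/\det(I-\Lambda/z)$ at infinity. Then (2) reads

$$\delta=\sum_{j=0}^dq_j\chi_j(M),\qquad R=\sum_{j=0}^dq_jB_j(M).$$

Put $\pi_j(P)=P(P-1)\cdots(P-j+1)/P^j$ and $\tilde q_j=q_j/(\pi_j(N)\pi_j(P))$. Define $\tilde\delta$ and $\tilde R$ by the same sums with $\tilde q_j$ in place of $q_j$. Set

$$\tilde w=-\sum_{j=1}^d\tilde q_jB_{j-1}(\hat C)\,\hat m.$$

By (1) and (7), both $\tilde\delta$ and $\tilde w$ are computable from the context, and

$$F^\top\tilde w=\tilde\delta\,b-\tilde Rb. \tag{9}$$

### C.4 Comparing Sampling Noise with Complex Gaussian Noise

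Let $Z,Z'$ be independent matrices of independent standard complex Gaussians. For a scalar, vector or matrix polynomial $f(U,W)$, define

$$V_f(\tau,\tau')=\mathbb E\big|f(I+\sqrt\tau Z,\ I+\sqrt{\tau'}Z')\big|^2.$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|f\|_p=(\mathbb E|f|^p)^{1/p}$.

**Lemma 2.** Let $f=\sum_{j\le d}f_j$, where $d\le\min(N,P)/2$ and each entry of $f_j$ is a real bilinear form in the $j\times j$ minors of $U$ and of $W$. Put $\tilde f=\sum_jf_j/(\pi_j(N)\pi_j(P))$. Then for $p\ge2$,

$$\|\tilde f(U,W)\|_p^2\le V_f(4p^2/N,\ 4p^2/P).$$

*Proof.* By the triangle inequality in $L^{p/2}$, we may take $f$ scalar. First consider the variable $W$ alone.

A minor is affine along rank-one directions. Its symmetric polarization therefore vanishes when two arguments are the same rank-one matrix. It follows that $f_j(W)/\pi_j(P)$ is the average of the polarized form $f_j(g_{\mu_1}g_{\mu_1}^\top,\dots,g_{\mu_j}g_{\mu_j}^\top)$ over distinct indices.

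Write $E_\mu=g_\mu g_\mu^\top-I$. Expand $f(I+E)=\sum_sT_s(E,\dots,E)$, with $T_s$ symmetric and $s$-linear. Substituting $g_\mu g_\mu^\top=I+E_\mu$ gives

$$\tilde f(W)=\sum_s\binom Ps^{-1}\sum_{\mu_1<\dots<\mu_s}T_s(E_{\mu_1},\dots,E_{\mu_s}).$$

The summands are orthogonal, and those of order $s$ lie in the Gaussian chaos of degree $2s$. For any real matrix $X$, we have $\mathbb E\langle X,E_\mu\rangle^2\le2|X|^2$. Applying this in each argument, the order $s$ term has second moment at most

$$\binom Ps^{-1}2^s|T_s|^2\le(4/P)^s\,s!\,|T_s|^2.$$

Now expand in both variables. The term of order $(s,s')$ lies in the chaos of degree $2(s+s')$. These terms are orthogonal, and each has second moment at most $(4/N)^s(4/P)^{s'}s!\,s'!\,|T_{ss'}|^2$. On the other hand, the complex Wick formula gives

$$V_f(\tau,\tau')=\sum_{s,s'}\tau^s\tau'^{s'}s!\,s'!\,|T_{ss'}|^2. \tag{10}$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|\sum_mh_m\|_p^2\le\sum_m(p-1)^m\|h_m\|_2^2$ when $h_m$ lies in the chaos of degree $m$. Together with (10), this proves the lemma. ∎

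The quantity $\chi_j(M)$ and the entries of $B_j(M)$ are linear in the $j\times j$ minors of $M$. By Cauchy–Binet, Lemma 2 applies to $\delta-1$ and to $R$.

### C.5 The Contour Estimate

**Lemma 3.** Let $\tau=c/\kappa$ with $c$ small. For each coordinate vector $e_j$,

$$V_\delta(\tau,\tau)\lesssim1,\qquad V_{Re_j}(\tau,\tau)\lesssim(1+\xi_j)^{-2},\qquad V_{Re_j}(0,\tau)\lesssim(1+\xi_j)^{-4}.$$

*Proof.* **Two exact moments.** Let $H=\operatorname{diag}(\alpha_i)+\operatorname{diag}(\sigma_i)Z$. Then

$$\begin{aligned}\mathbb E|\det H|^2&=\int_0^\infty e^{-t}\prod_i(|\alpha_i|^2+t|\sigma_i|^2)\,dt,\\ \mathbb E|\operatorname{adj}(H)e_j|^2&=\int_0^\infty te^{-t}\prod_{i\ne j}(|\alpha_i|^2+t|\sigma_i|^2)\,dt.\end{aligned} \tag{11}$$

To see this, expand multilinearly in the rows. Terms with different sets of Gaussian rows are orthogonal. An $s\times s$ complex Gaussian determinant has second moment $s!=\int_0^\infty t^se^{-t}dt$. For the adjugate, row $j$ is deleted, and a set of $s$ Gaussian rows contributes to $s+1$ entries of the column. This gives the weight $(s+1)!$.

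**Linearization.** Put

$$X=\operatorname{diag}(\xi_j),\qquad J=\begin{pmatrix}0&X\\X&0\end{pmatrix},\qquad Y=\begin{pmatrix}W&0\\0&U\end{pmatrix}.$$

Then $\det(\zeta-JY)=\det(\zeta^2-\kappa^\nu M)$. The upper left block of $\operatorname{adj}(\zeta-JY)$ is $\zeta\operatorname{adj}(\zeta^2-\kappa^\nu M)$. With $\Psi(\zeta)=r(\kappa^{-\nu}\zeta^2)/\det(\zeta-J)$, formula (2) becomes

$$\delta=\frac1{2\pi i}\oint\Psi(\zeta)\det(\zeta-JY)\frac{d\zeta}\zeta,\qquad R=\frac1{2\pi i}\oint\Psi(\zeta)\,[\operatorname{adj}(\zeta-JY)]_{11}\,d\zeta. \tag{12}$$

The eigenvalues of $J$ are the *nodes* $\pm\xi_j$. Call a node *leading* if $j\le n$. The zeros of $r$ cancel the poles of $\Psi$ at the leading nodes. All other poles lie in $(-n,n)$, so we may integrate over $\partial\mathcal D$.

For $\zeta\in\partial\mathcal D$, set $\ell_x=|x|$ for a leading node $x$, and $\ell_x=|\zeta-x|$ for any other node. Then $|\Psi|=|\rho|/\prod_x\ell_x$. Define

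$$\phi_x(t)=\frac{|\zeta-x|^2+\tau tx^2}{\ell_x^2}.$$

**Leading nodes.** Suppose $|\zeta|$ exceeds a large constant. Then $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|/10$. So $v=\zeta^2/x^2$ satisfies $|v|\le1.5$ and $\operatorname{Re}v\ge0.98|v|$, which gives $|1-v|\le1$. For smaller $|\zeta|$ we have $|1-v|\le1+C/n^2$. In both cases,

$$\phi_x\phi_{-x}=|1-v|^2+2\tau t(1+|v|)+\tau^2t^2\le(1+C/n^2)e^{C\tau t}.$$

A single factor satisfies $\phi_x\le Ce^{\tau t}$.

**Other nodes.** A real $x$ with $|x|\le n$ has distance at least $c(1+|x|)^\gamma$ from $\partial\mathcal D$. Hence

$$\sum_{x\text{ not leading}}\frac{x^2}{|\zeta-x|^2}\lesssim\sum_{j\le\kappa}(\kappa/j)^{1/2}+\sum_{j>\kappa}(\kappa/j)^\nu\lesssim\kappa.$$

Combining the two kinds of nodes,

$$\prod_x\phi_x(t)\le Ce^{C\tau\kappa t}\le Ce^{t/2}. \tag{13}$$

The same bound holds if one node or one pair $\pm x$ is omitted. Every node also satisfies

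$$\ell_x\ge c\,\frac{1+|x|}{1+|\zeta|}. \tag{14}$$

**The first two bounds.** In $V(\tau,\tau)$, the matrix $Y-I$ has Gaussian diagonal blocks. Fill its off-diagonal blocks with independent complex Gaussians of the same variance. Averaging a holomorphic polynomial over those blocks sets them to zero. By Jensen's inequality, filling them can only increase second moments.

The resulting noise is unitarily invariant, so we can diagonalize $J$. Apply (11) with $\alpha_x=\zeta-x$ and $\sigma_x=-\sqrt\tau x$. By (13),

$$\|\Psi\det(\zeta-JY)\|_2\lesssim|\rho(\zeta)|,\qquad \|\Psi\operatorname{adj}(\zeta-JY)v_x\|_2\lesssim|\rho(\zeta)|/\ell_x,$$

where $v_x$ is the unit eigenvector of $J$ at $x$.

We have $(e_j,0)=(v_{\xi_j}+v_{-\xi_j})/\sqrt2$. On the contour $|\zeta|\ge1$, and $\int_{\partial\mathcal D}(1+|\zeta|)^{-2}|d\zeta|\le C$. Minkowski's inequality in (12), with Lemma 1 and (14), gives the first two bounds.

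**The third bound.** When $U=I$, the integrand for $R$ is $\Psi\,\zeta\operatorname{adj}(\zeta^2-X^2-\sqrt\tau X^2Z')$. Apply (11) directly, and use

$$|\zeta^2-x^2|^2+\tau tx^4\le\ell_x^2\ell_{-x}^2\,\phi_x\phi_{-x}.$$

By (13), column $j$ of the integrand has $L^2$ norm at most $C|\zeta\rho(\zeta)|/(\ell_{\xi_j}\ell_{-\xi_j})$. Integrate as before. ∎

The series (10) has nonnegative coefficients. For $\tau_1,\tau_2\le\tau$ it therefore satisfies

$$V_f(\tau_1,\tau_2)\le V_f(0,0)+\frac{\tau_1}\tau V_f(\tau,\tau)+\frac{\tau_2}\tau V_f(0,\tau).$$

Apply this to $f=\delta-1$ and to $f=R\,\Xi$, where $\Xi=\operatorname{diag}(\sqrt{a_j})$. Lemmas 2 and 3 and equation (8) show that, for $p\ge2$ and $\min(N,P)\ge Cp^2\kappa$,

$$\|1-\tilde\delta\|_p^2\lesssim\frac{p^2\kappa}{\min(N,P)},\qquad \|\tilde R\,\Xi\|_4^2\lesssim\mathcal E(\kappa). \tag{15}$$

### C.6 Removing the Normalization

Equation (9) suggests dividing by $\tilde\delta$, which a polynomial cannot do. We instead correct the scalar error with successively coarser stages.

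Let $c_1$ be a small constant. Let $n_0=2^m$ be the largest power of two with $n_0^{1+2/\nu}\le c_1k$. If there is no such $m\ge0$, then $k$ is bounded and the zero predictor suffices.

For $0\le i\le m$, construct $(\tilde\delta_i,\tilde R_i,\tilde w_i)$ with $n_i=2^{m-i}$, all from the same context. The corresponding values $\kappa_i$ satisfy $\kappa_0\asymp k$ and $8^{-i}\le\kappa_i/\kappa_0\le2^{-i}$. Define

$$w=\sum_{i=0}^m\tilde w_i\prod_{l<i}(1-\tilde\delta_l). \tag{16}$$

Telescoping with (9) gives

$$b-F^\top w=\prod_{l\le m}(1-\tilde\delta_l)\,b+\sum_{i=0}^m\prod_{l<i}(1-\tilde\delta_l)\,\tilde R_ib.$$

Take $p_l=4(l+1)(l+2)$, so that $\sum_l1/p_l\le1/4$. For small $c_1$, (15) applies at every stage and gives

$$\|1-\tilde\delta_l\|_{p_l}\le Cp_l(c_12^{-l})^{1/2}\le2^{-(l+1)/4}.$$

The definition of $\mathcal E$ gives $\mathcal E(\kappa_i)\le C^{i+1}\mathcal E(k)$. Average first over $b$, which is independent of $U$ and $W$. Minkowski's and Hölder's inequalities then yield

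$$\sqrt{\mathcal L}\le2^{-m^2/8}|\Xi|+\sum_{i\ge0}2^{-i^2/8}C^{i+1}\sqrt{\mathcal E(k)}\lesssim\sqrt{\mathcal E(k)}.$$

For the first term we used $2^{-m^2/8}\lesssim8^{-m\nu\beta/2}\le\kappa_0^{-\nu\beta/2}$.

## D Implementation in Linear Attention

Let $z_\mu=(u_\mu,y_\mu)$, $z_\star=(u_\star,0)$ and $S=\frac1P\sum_\mu z_\mu z_\mu^\top$. The blocks of $S$ include $\hat C$ and $\hat m$.

**Reduction to Matrix Powers.** Recursion (1) is linear in $B_{j-1}$, with coefficients linear in $S$. Carry $B_j$ and the running sums as a state vector. This writes each of $\tilde w_i$ and $1-\tilde\delta_i$ as a product of $O(n_i)$ matrices of size $O(N^2)$, with entries affine in $S$.

Concatenating such products multiplies their values. Stacking them in blocks, padded with identity matrices, adds their values. So (16) is a product of $d'\le C\sum_in_i\le Cn_0$ affine matrices of size polynomial in $N$. Since $n_0\le c_1^{\nu/(\nu+2)}3^L$, a small $c_1$ ensures $d'\le(3^L-1)/2$.

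Place these factors on the block superdiagonal of a matrix $\mathcal A_0+\mathcal A_1(S)$, where $\mathcal A_0$ is constant and $\mathcal A_1$ is linear. Their product is the corner block of

$$(I-\mathcal A_0-\mathcal A_1)^{-1}=\sum_{j\le d'}\mathcal A^j(I-\mathcal A_0)^{-1},\qquad \mathcal A=(I-\mathcal A_0)^{-1}\mathcal A_1(S).$$

Hence $w\cdot u_\star$ is a fixed linear combination of the quantities $(\mathcal A^j)_{ab}\,z_{\star,c}$ with $j\le d'$.

**Tripling the Degree.** Give the stream one coordinate for each $(j,a,b,c)$. At token $\mu$ it will hold $(\mathcal A^j)_{ab}z_{\mu,c}$. The embedding fills the coordinates with $j=0$ and sets the rest to zero.

Suppose three coordinates hold $\alpha z_{\mu,p}$, $\alpha'z_{\mu,q}$ and $\alpha''z_{\mu,c}$ at every token $\mu$. Use them as the key, value and query of one head. That head can add any fixed multiple of

$$\alpha\,\alpha'\,\alpha''\,S_{pq}\,z_{\mu,c}$$

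to any chosen coordinate.

Assume that all coordinates with $j\le d_\ell$ are filled after $\ell$ layers. For $d_\ell<j\le3d_\ell+1$, write

$$\mathcal A^j=\mathcal A^{j_1}\,\mathcal A\,\mathcal A^{j_2}\mathcal A^{j_3},\qquad j_1,j_2,j_3\le d_\ell.$$

Because $\mathcal A$ is linear in $S$, each new coordinate is a sum of polynomially many head outputs. So $d_{\ell+1}=3d_\ell+1$, and $d_L=(3^L-1)/2\ge d'$. A linear readout returns $w\cdot u_\star$, which proves Result 3. ∎
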